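\documentclass[10pt]{amsart}
\usepackage{a4}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Prescribed spectra of simple graphs]{Prescribed spectra of simple graphs on the hypercube and $q$-Hermite polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

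\begin{abstract}
We prove that two trace identities are asymptotically the only restrictions on the non-trivial joint eigenvalues of edge-disjoint Cayley graphs on the $n$-cube, when the densities are fixed and these eigenvalues are $O(2^{n/2})$. Every list allowed by the identities is attained, eigenvalue by eigenvalue, with error $o(2^{n/2})$. Letting the densities tend to zero, we obtain simple graphs which approximate the $q$-Hermite polynomials of a $q$-gaussian variable ($-1<q<1$) in operator norm, on the complement of the constant vector. We also characterize the non-commuting tuples that are strong limits of centered adjacency matrices of edge-disjoint dense graphs.
\end{abstract}

\maketitle

\section{Introduction}

Asymptotic spectral analysis looks for the probability distributions that appear when the adjacency matrix of a growing graph is suitably scaled, see \cite{HO07}. Lee and Obata \cite{LO12} obtained in this way the $q$-gaussian variable $G_q$ of \cite{BS91} and its $q$-Hermite polynomials $H^q_1(G_q),\cdots,H^q_k(G_q)$, as a joint limit in distribution of $k$ weighted graphs on the hypercube. Their weights take both signs. They noted that the earlier theory, devoted mainly to simple graphs, had not produced $G_q$ for $q\ne0,1$. Behind this remark is an inverse problem: which spectra, and which algebraic relations among several adjacency matrices, can simple graphs have?

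In this paper we solve the problem asymptotically for dense graphs on the vertices of the hypercube whose non-trivial eigenvalues are at most of the order of the square root of the degree. Fix densities $p_1,\cdots,p_k>0$ with $\sum_ip_i<1$, and put $N=2^n$. The adjacency matrices of edge-disjoint regular graphs of degrees $d_i\sim p_iN$ on $N$ vertices satisfy
\begin{equation}\label{eq-trace}
\Tr A_i=0,\qquad \Tr A_iA_j=\delta_{ij}Nd_i .
\end{equation}
Take any list of $N-1$ vectors in $\Real^k$, of size $O(\sqrt N)$, which is compatible with \eqref{eq-trace} to leading order. We show that there are edge-disjoint Cayley graphs on $\Ft^n$, of degrees exactly $d_i$, whose non-trivial joint eigenvalues agree with the list, one by one, up to $o(\sqrt N)$ (Theorem \ref{thm-main}). Thus multiplicities, gaps and isolated eigenvalues can all be prescribed at this scale. The statement appears to be new even for one graph.

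There are two further results. First, for $-1<q<1$ and each $k$ there are edge-disjoint simple graphs, of densities tending to zero, such that $A_1/\sqrt{d_1}$ converges strongly to $G_q$ and
\[
\norm{\frac{A_j}{\sqrt{d_1}}-H^q_j\Big(\frac{A_1}{\sqrt{d_1}}\Big)}\longrightarrow0,\qquad 1\le j\le k,
\]
all matrices being restricted to the orthogonal complement of the constants. The same holds for the orthogonal polynomials of any centered measure with variance one and infinite compact support (Corollary \ref{cor-Hermite}). Secondly, commutativity is not needed. Every tuple of real symmetric matrices with the first two moments dictated by \eqref{eq-trace} is, after amplification and conjugation, arbitrarily close in operator norm to the centered and scaled adjacency matrices of edge-disjoint graphs (Theorem \ref{thm-noncomm}). This determines all strong limits of such graphs (Corollary \ref{cor-strong}).

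Earlier inverse results for regular graphs concern finitely many extreme eigenvalues in bounded degree \cite{AW23, DM24}, or particular limit laws such as the semicircle \cite{FFKW25}. On $\Ft^n$, bent functions and partial difference sets give special spectra exactly \cite{McF73, Di74}. Schmidt \cite{Sc19} proved that Boolean functions can have an asymptotically minimal largest Walsh coefficient also for odd $n$, which is a special case of Theorem \ref{thm-main}. Flatness on the circle is treated in \cite{BBMST20, OAI26}.

Our proof starts from the Maiorana--McFarland construction of bent functions \cite{McF73, Di74}. It is known that for certain vector-valued bent functions the Walsh transform permutes the components \cite{CMP18}. The main new point is that \emph{every} permutation can be realized approximately, by means of a finite form of the Rokhlin lemma for commuting transformations \cite{KW72}. We combine this with the observation that, by the central limit theorem, two distributions with equal covariance are nearly realized by functions with the same Walsh coefficients in a different order. The last step is rounding by discrepancy, as in \cite{Sc19, BBMST20}. The overall plan, to substitute into an auxiliary polynomial and then to round, is close in spirit to the work on flat polynomials in \cite{OAI26}.

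The sections are arranged in the following way. Section \ref{sec-prelim} contains notation and two combinatorial tools. In section \ref{sec-Walsh} we translate the problem into one about the Walsh transform and solve a relaxed version of it. The main theorem and the application to $q$-Hermite polynomials are proved in section \ref{sec-main}, and non-commuting graphs are treated in section \ref{sec-noncomm}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Strong convergence and the $q$-gaussians}

We write $\tr$ for the normalized trace of a matrix, $\norm{\cdot}$ for the operator norm and $\abs{\cdot}$ for the Euclidean norm. Let $x=(x_1,\cdots,x_k)$ be self-adjoint elements of a unital $C^*$-algebra with a faithful tracial state $\tau$. A sequence $X^n$ of $k$-tuples of Hermitian matrices {\it converges strongly} to $x$ if
\[
\tr P(X^n)\to\tau(P(x))\quad\text{and}\quad\norm{P(X^n)}\to\norm{P(x)}
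\]
for every polynomial $P$ in $k$ non-commuting variables.

For $-1<q<1$ the distribution of $G_q$ has mean $0$, variance $1$ and support $[-2/\sqrt{1-q},\,2/\sqrt{1-q}]$. Its monic orthogonal polynomials are the $q$-Hermite polynomials
\[
H^q_0=1,\qquad H^q_1(x)=x,\qquad H^q_{j+1}(x)=xH^q_j(x)-\frac{1-q^j}{1-q}H^q_{j-1}(x),
\]
see \cite{BKS97}. Nothing else about $G_q$ is needed for the proofs.

\subsection{The Walsh transform}

Throughout, $Q_n=\Ft^n$, $Q_n^*=Q_n\setminus\{0\}$ and $N=2^n$. For $f:Q_n\to\Real^m$ we set
\[
\F f(\xi)=N^{-1/2}\sum_{x\in Q_n}f(x)(-1)^{\xi\cdot x},\qquad \widehat f(\xi)=N^{-1/2}\F f(\xi).
\]
Then $\F^2$ is the identity and $f(x)=\sum_\xi\widehat f(\xi)(-1)^{\xi\cdot x}$. We call the vectors $\widehat f(\xi)$ the {\it coefficients} of $f$. A function defined on a subset of $Q_n$ is extended by zero, and $\norm{f}_\infty=\max\abs{f}$.

A probability measure $\mu$ on $\Real^m$ will be called {\it elementary} if it has finite support, mean zero and non-singular covariance matrix. The convex hull $C_\mu$ of its support then contains a ball about the origin. For a function $g$ from a finite set to $\Real^m$, let $\mathcal L(g)$ be its distribution under the uniform measure, and put
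\[
D(g,\mu)=W_1(\mathcal L(g),\mu)+\max_x\dist(g(x),C_\mu),
\]
where $W_1$ is the Wasserstein distance. So $D(g,\mu)$ is small when $g$ has nearly the distribution $\mu$ and \emph{all} its values are nearly in $C_\mu$. Clearly $\abs{D(g,\mu)-D(g',\mu)}\le2\norm{g-g'}_\infty$.

\subsection{Rounding and tiling}

We use the following theorem of Spencer \cite{Sp85}. It is usually stated for set systems, and the form below follows by separating positive and negative entries. In this subsection $C$ denotes an absolute constant.

\begin{thm}\label{thm-Spencer}
Let $1\le t\le M$. For every $M\times t$ matrix $B$ with entries in $\{0,\pm1\}$ there is $\sigma\in\{\pm1\}^t$ with $\norm{B\sigma}_\infty\le C\sqrt{t\log(eM/t)}$.
\end{thm}

The next lemma is an instance of the dyadic rounding method of \cite{LSV86}.

\begin{lem}\label{lem-round}
Let $V$ be a finite set and $0<\delta\le1$. For $x\in Q_n^*$ let $w(x)=(w_v(x))_{v\in V}$ be a probability vector. Suppose that the numbers $n_v=\sum_xw_v(x)$ are integers and that
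\[
\sum_x\big(1-\max_vw_v(x)\big)\le\delta N.
\]
Then there is $\ell:Q_n^*\to V$, taking each value $v$ exactly $n_v$ times, such that
\[
\norm{\F(1_{\{\ell=v\}}-w_v)}_\infty\le C\abs{V}\sqrt{\delta\log(e\abs{V}/\delta)},\qquad v\in V.
\]
\end{lem}

\begin{proof}
Fix for each $x$ a label $v(x)$ of largest weight, and call $\sum_x(1-w_{v(x)}(x))$ the defect. We modify $w$ in steps, keeping track of the $M=\abs{V}N$ sums
\begin{equation}\label{eq-forms}
\sum_xw_v(x)(-1)^{\xi\cdot x},\qquad v\in V,\ \xi\in Q_n.
\end{equation}
By moving arbitrarily small amounts of weight to the labels $v(x)$, we first make all weights dyadic.

Suppose that all weights are multiples of $2^{-j}$, where $j\ge1$, and that the defect is at most $\delta N$. At each $x$ an even number of the weights are odd multiples of $2^{-j}$, and we group them in pairs. Every pair contains a label other than $v(x)$, so the total number $t$ of pairs is at most $\min(M,2^j\delta N)$. In each pair we transfer the weight $2^{-j}$ in one of the two directions. All weights then become multiples of $2^{-j+1}$. Since $t\log(eM/t)$ increases on $(0,M]$, Theorem \ref{thm-Spencer} provides directions for which each sum \eqref{eq-forms} changes by at most
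\[
C2^{-j}\sqrt{2^j\delta N\log(e\abs{V}/\delta)}.
\]
Reversing all the directions if necessary, we ensure that the defect does not increase.

After the step $j=1$ the weights define a map $\ell$, and each sum \eqref{eq-forms} has changed in total by at most $E=C'\sqrt{\delta N\log(e\abs{V}/\delta)}$, with $C'$ absolute. Taking $\xi=0$, we see that $\abs{\ell^{-1}(v)}$ is within $E$ of $n_v$. Relabeling at most $\abs{V}E$ points makes these numbers exact, and changes each sum by at most $\abs{V}E$.
\end{proof}

We also need a finite Rokhlin lemma, compare \cite{KW72}.

\begin{lem}\label{lem-Rokhlin}
Let $T$ be a finite set, $L\ge1$, $B=\{0,\cdots,L\}^T$ and $\eps>0$. There is $\Lambda$ with the following property. Suppose that $\alpha$ is a homomorphism from $\Z^T$ to a finite abelian group $\Gamma$, and that $\alpha(s)\ne1$ for $0<\abs{s}\le\Lambda$. Then there are $g_1,\cdots,g_M\in\Gamma$ such that the elements $g_i\alpha(s)$, $1\le i\le M$, $s\in B$, are distinct and $M\abs{B}\ge(1-\eps)\abs{\Gamma}$.
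\end{lem}

\begin{proof}
Treating each coset of the image separately, we may assume that $\alpha$ is onto. The Voronoi cell $\Omega$ of the lattice $\ker\alpha$ is convex, has volume $\abs{\Gamma}$, and contains the ball of radius $\Lambda/2$ about $0$. The map $\alpha$ is injective on the integer points in its interior. Tile $\Real^T$ by the cubes $(L+1)z+[0,L+1)^T$, $z\in\Z^T$, and let $\Delta$ be their diameter. For $\Lambda>3\Delta$, the cubes meeting $(1-3\Delta/\Lambda)\Omega$ lie in the interior of $\Omega$. Their integer points form disjoint translates of $B$ with at least $(1-3\Delta/\Lambda)^{\abs{T}}\abs{\Gamma}$ points in all. It remains to take $\Lambda$ large.
\end{proof}

\section{Cayley graphs on the hypercube and the Walsh transform}\label{sec-Walsh}

The {\it Cayley graph} of a set $S\subset Q_n^*$ joins $x,y\in Q_n$ when $x+y\in S$. It is a simple graph of degree $\abs{S}$. For instance, the vectors of Hamming weight $j$ give the distance $j$-graph of the $n$-cube. Disjoint sets $S_1,\cdots,S_k$ give edge-disjoint graphs, and the characters of $Q_n$ are common eigenvectors of their adjacency matrices $A_1,\cdots,A_k$. The joint eigenvalue belonging to $\xi\in Q_n$ is
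\begin{equation}\label{eq-eigen}
\lambda(\xi)=\sqrt N\,\F F(\xi)\in\Real^k,\qquad F=(1_{S_1},\cdots,1_{S_k}).
\end{equation}
We have $\lambda(0)=(\abs{S_1},\cdots,\abs{S_k})$, and the other joint eigenvalues are called {\it non-trivial}.

Thus we have to prescribe the values of a vector-valued function and of its Walsh transform at the same time. In this section we do so in the relaxed sense measured by $D$. The first step is to find two functions whose coefficients differ only in their order.

\begin{lem}\label{lem-match}
Let $\nu,\mu$ be elementary measures on $\Real^m$ with the same covariance matrix $\Sigma$, and let $\eps>0$. There are $r\ge1$, functions $h,h':Q_r\to\Real^m$ of mean zero and a permutation $\pi$ of $Q_r^*$ such that
\[
D(h,\nu)\le\eps,\qquad D(h',\mu)\le\eps,\qquad \widehat{h'}(\pi a)=\widehat h(a)\quad(a\in Q_r^*).
\]
\end{lem}

\begin{proof}
{\it Step 1. Matching most of the coefficients.}
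Let $s\to\infty$ and $R=2^s$. Constants in this step depend only on $\nu$ and $\mu$. Let $Z(x)$, $x\in Q_s$, be independent with distribution $\nu$, and put $c=\F Z$. Given $Z$, round each coordinate of each $c(a)$, $a\ne0$, up or down to a multiple of $1/s$, independently and without changing its mean. Call the result $\tilde c(a)$, and set $\tilde c(0)=0$ and $h_1=\F\tilde c$.

By Hoeffding's inequality and a union bound, with probability tending to $1$ we have $\norm{c}_\infty\le s-1$, and hence $\norm{\tilde c}_\infty\le s$. The rounding errors contribute more than $s^{-1/4}$ in absolute value to a given coordinate of $h_1(x)-Z(x)$ with probability at most $2\exp(-s^{3/2}/2)$. The remaining contribution is that of $c(0)$, which is at most $sR^{-1/2}$ on the event just described. Therefore $\norm{h_1-Z}_\infty\to0$ in probability. By the law of large numbers, $D(h_1,\nu)\to0$ in probability.

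For $v\in s^{-1}\Z^m$, let $t_v(z)$ be the probability that $z$ is rounded to $v$. This function has values in $[0,1]$ and Lipschitz constant $O(s)$. Let $g,g'$ be independent centered Gaussian vectors with covariance $\Sigma$. For $a\ne b$, replacing the $Z(x)$ by independent copies of $g$ turns $(c(a),c(b))$ into a copy of $(g,g')$. By Lindeberg's argument, the replacement changes the expectation of a function with third derivatives bounded by $1$ by $O(R^{-1/2})$. Smoothing at the scale $R^{-1/6}$ gives
\[
\abs{\E\phi(c(a),c(b))-\E\phi(g,g')}=O(R^{-1/6})
\]
uniformly over $1$-Lipschitz functions $\phi$. Let $\rho_v$ be the number of $a\ne0$ with $\tilde c(a)=v$, divided by $R$. Applying the estimate to $t_v(z)$ and to $t_v(z)t_v(z')$, we get
\[
\E\big(\rho_v-\E t_v(g)\big)^2=O(sR^{-1/6}).
\]
There are $O(s^{2m})$ grid points with $\abs{v}\le s$, so
\[
\E\sum_{\abs{v}\le s}\abs{v}^2\abs{\rho_v-\E t_v(g)}=O(s^{2m+3}R^{-1/12})\to0 .
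\]

The same construction with $\mu$ gives a function $h_1'$, and the numbers $\E t_v(g)$ are unchanged. For $z\in\Real^m\setminus\{0\}$, let $n_z$ and $n_z'$ count the coefficients of $h_1$ and $h_1'$ equal to $z$. Recall that $\widehat{h_1}=R^{-1/2}\tilde c$. For any $\eta>0$ we can therefore fix functions $h_1,h_1'$ of mean zero, all of whose coefficients have norm at most $\eta$, such that
\begin{equation}\label{eq-nearmatch}
D(h_1,\nu)\le\eta,\qquad D(h_1',\mu)\le\eta,\qquad\sum_z\abs{z}^2\abs{n_z-n_z'}\le\eta .
\end{equation}

{\it Step 2. Supplying the missing coefficients.}
Fix $\kappa>0$ such that $C_\nu\cap C_\mu$ contains the closed ball of radius $\kappa$ about $0$, and take $\eta\le\kappa$. For each of the finitely many $z\ne0$ with $n_z\ne n_z'$, choose an integer $j=j(z)\ge0$ with $\kappa/2<2^j\abs{z}\le\kappa$. The function
\[
b_z(x_0,x,y)=2^jz\,(-1)^{x_0+x\cdot y},\qquad(x_0,x,y)\in\Ft\times\Ft^j\times\Ft^j,
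\]
has mean zero and takes values in $C_\nu\cap C_\mu$. It has exactly $4^j$ non-zero coefficients, each equal to $z$ or $-z$.

Let $M$ be a common multiple of the numbers $4^{j(z)}$. Form a family $\A$ consisting of $M$ copies of $h_1$ and, for each $z$ with $n_z'>n_z$, of $M(n_z'-n_z)4^{-j(z)}$ copies of $b_z$. Form $\A'$ from $h_1'$ in the same way, with $n_z$ and $n_z'$ exchanged. Up to signs, the members of $\A$ and those of $\A'$ have together the same multiset of non-zero coefficients, namely $M\max(n_z,n_z')$ copies of each $z$.

Since $4^{-j(z)}\le4\abs{z}^2/\kappa^2$, each family has at most $M(1+4\eta/\kappa^2)$ members by \eqref{eq-nearmatch}. Take $u$ large, and take the largest common multiple $M$ with $M(1+4\eta/\kappa^2)<2^u$. Then $M\ge(1-5\eta/\kappa^2)2^u$. Add zero functions to both families until each has $2^u$ members. By adding dummy variables, we regard all members as functions on the same cube $Q_{s'}$.

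{\it Step 3. Assembling each family into one function.}
Index $\A$ as $(f_y)_{y\in Q_u}$ with $f_0=0$, and define
\[
h\big((x_w)_{w\in Q_u},\,y\big)=f_y(x_y)\qquad\text{on }(Q_{s'})^{2^u}\times Q_u=Q_r .
\]
Expanding the indicator of $\{y=w\}$ in characters, we find
\[
h=\sum_{w\ne0}\ \sum_{a\in Q_{s'}^*}\ \sum_{e\in Q_u}2^{-u}(-1)^{e\cdot w}\,\widehat{f_w}(a)\,(-1)^{a\cdot x_w+e\cdot y}.
\]
The characters in this sum are distinct and non-trivial. So each non-zero coefficient $z$ of a member of $\A$ gives $2^{u-1}$ coefficients of $h$ equal to $2^{-u}z$, and as many equal to $-2^{-u}z$. Define $h'$ from $\A'$ in the same way. Then $h$ and $h'$ have mean zero and the same multiset of coefficients, which gives $\pi$.

Finally, $\mathcal L(h)$ is the average of the distributions $\mathcal L(f_y)$. Hence
\[
D(h,\nu)\le\eta+5\eta\kappa^{-2}\operatorname{diam}C_\nu,
\]
and similarly for $h'$. We finish by taking $\eta$ small.
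\end{proof}

The next lemma is the heart of the paper. It shows that the Walsh transform of a large cube can imitate any permutation of coefficients.

\begin{lem}\label{lem-permute}
Let $\nu,\mu$ be elementary measures on $\Real^m$. Let $h,h':Q_r\to\Real^m$ have mean zero and satisfy $\widehat{h'}(\pi a)=\widehat h(a)$ for a permutation $\pi$ of $Q_r^*$. For every $\eps>0$ and all sufficiently large even $n$, there is $f:Q_n\to\Real^m$ with
\[
D(f,\nu)\le D(h,\nu)+\eps,\qquad D(\F f,\mu)\le D(h',\mu)+\eps .
\]
\end{lem}

\begin{proof}
Put $T=Q_r^*$, and let $(e_a)_{a\in T}$ be the standard basis of $\Z^T$. We will choose a large integer $L$, then a large $\Lambda$, and finally a large $n$. Let $\K$ be the field with $2^{n/2}$ elements, and let $\psi(z)=(-1)^{\Tr_{\K/\Ft}z}$. We identify $Q_n$ with $\K\times\K$ and compute the Walsh transform with the characters $\psi(\xi x+\zeta y)$. This only rearranges the values of $\F f$, so it does not affect $D$.

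The linear forms $\ell_a=\sum_ia_iX_i$, $a\in T$, are distinct irreducible elements of $\Ft[X_1,\cdots,X_r]$. By unique factorization,
\[
\prod_{s_a>0}\ell_a^{s_a}-\prod_{s_a<0}\ell_a^{-s_a}\ne0\qquad\text{for }s\in\Z^T\setminus\{0\}.
\]
Multiply together these polynomials for $0<\abs{s}\le\Lambda$ and all the $\ell_a$. When $\abs{\K}$ exceeds the degree of the product, the product is non-zero at some point of $\K^r$. Evaluation at that point gives an injective linear map $\iota:Q_r\to\K$ such that neither of the homomorphisms
\[
\alpha(s)=\prod_{a\in T}\iota(a)^{s_a},\qquad\beta(s)=\prod_{a\in T}\iota(\pi a)^{-s_a}
\]
from $\Z^T$ to $\K^\times$ has a non-zero vector of length at most $\Lambda$ in its kernel. The transpose $\iota^*:\K\to Q_r$, defined by $\psi(\iota(a)z)=(-1)^{a\cdot\iota^*z}$, is linear and onto.

Let $B=\{0,\cdots,L\}^T$. Apply Lemma \ref{lem-Rokhlin} to $\alpha$ and to $\beta$, and discard surplus translates. We obtain $\xi_i,y_i\in\K^\times$, $1\le i\le M$, such that each of the two families
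\[
\xi_{i,s}=\xi_i\alpha(s),\qquad y_{i,s}=y_i\beta(s)\qquad(1\le i\le M,\ s\in B)
\]
consists of distinct elements, with $M\abs{B}/\abs{\K}$ as close to $1$ as we wish. Using the same formulas for all $s\in\Z^T$, we have
\begin{equation}\label{eq-shift}
\iota(a)\,\xi_{i,s}=\xi_{i,s+e_a},\qquad y_{i,s-e_a}=\iota(\pi a)\,y_{i,s}.
\end{equation}
Define a cutoff by
\[
\omega(s)=\min\Big\{1,\ L^{-1/2}\min_{a\in T}\min(s_a,L-s_a)\Big\}\quad(s\in B),
\]
and $\omega=0$ outside $B$. Then $\abs{\omega(s)-\omega(s-e_a)}\le L^{-1/2}$ everywhere, and $\omega(s)\ne0$ implies $s+e_a\in B$. The proportion of $B$ on which $\omega=1$ tends to $1$ as $L\to\infty$.

For $x\in\K$, $1\le i\le M$ and $s\in B$ we put
\begin{equation}\label{eq-f}
f(x,y_{i,s})=\omega(s)\,h\big(\iota^*(\xi_{i,s}x)\big)=\omega(s)\sum_{a\in T}\widehat h(a)\,\psi(\xi_{i,s+e_a}x).
\end{equation}
For the remaining $y$ we put $f(x,y)=0$. Since $\sqrt N=\abs{\K}$, summing first over $x$ gives
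\[
\F f(\xi,\zeta)=\sum_{\substack{1\le i\le M,\ s\in B,\ a\in T\\ \xi_{i,s+e_a}=\xi}}\omega(s)\,\widehat h(a)\,\psi(\zeta y_{i,s}).
\]
This vanishes unless $\xi=\xi_{i,s}$ for some $i$ and some $s\in B$. In that case \eqref{eq-shift} yields
\begin{align}
\F f(\xi_{i,s},\zeta)&=\sum_{a\in T}\omega(s-e_a)\,\widehat{h'}(\pi a)\,\psi\big(\iota(\pi a)\,y_{i,s}\zeta\big)\nonumber\\
&=\omega(s)\,h'\big(\iota^*(y_{i,s}\zeta)\big)+E,\qquad\abs{E}\le L^{-1/2}\sum_{a\in T}\abs{\widehat h(a)}.\label{eq-Ff}
\end{align}

As $x$ and $\zeta$ run over $\K$, the points $\iota^*(\xi_{i,s}x)$ and $\iota^*(y_{i,s}\zeta)$ are uniformly distributed on $Q_r$. So by \eqref{eq-f}, $f(\cdot,y)$ has exactly the distribution of $h$ for all but an arbitrarily small proportion of the $y$. Every value of $f$ is a value of $h$ multiplied by a number in $[0,1]$, and this multiplication does not increase the distance to the convex set $C_\nu\ni0$. The first inequality follows. The second follows in the same way from \eqref{eq-Ff}, because $E$ is uniformly small when $L$ is large.
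\end{proof}

\begin{prop}\label{prop-relaxed}
Let $\nu,\mu$ be elementary measures on $\Real^m$ with the same covariance matrix. There are functions $f_n:Q_n\to\Real^m$ such that $D(f_n,\nu)\to0$ and $D(\F f_n,\mu)\to0$ as $n\to\infty$.
\end{prop}

\begin{proof}
For even $n$, combine Lemmas \ref{lem-match} and \ref{lem-permute} and let $\eps\to0$ slowly. For odd $n$, consider the orthogonal involution $O(u,v)=2^{-1/2}(u+v,u-v)$ of $\Real^{2m}$. The measure $\nu\otimes\nu$ and the image of $\mu\otimes\mu$ under $O$ are elementary and have the same covariance. The even case, applied to them, gives functions $(g_0,g_1):Q_{n-1}\to\Real^{2m}$. Put $f_n(x,j)=g_j(x)$ for $j\in\Ft$. Then
\[
\big(\F f_n(\xi,0),\,\F f_n(\xi,1)\big)=O\big(\F g_0(\xi),\,\F g_1(\xi)\big),
\]
and both assertions follow by projecting to the two factors.
\end{proof}

\section{Prescribed spectra and $q$-Hermite polynomials}\label{sec-main}

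We now pass from convex hulls to exact values with exact multiplicities. We call $(\mu_n)$ an {\it integral approximation} of $\mu$ on a finite set $V\supset\supp\mu$ if the $\mu_n$ are probability measures on $V$, the numbers $(N-1)\mu_n(v)$ are integers, and $\mu_n\to\mu$. In the next two statements $n$ may also be restricted to a subsequence.

\begin{lem}\label{lem-exact}
Let $\mu$ be an elementary measure on $\Real^m$, and let $(\mu_n)$ be an integral approximation of $\mu$ on $V$. Suppose that $g_n:Q_n\to\Real^m$ satisfy $D(g_n,\mu)\to0$. Then there are maps $\ell_n:Q_n^*\to V$ with distribution $\mu_n$, numbers $t_n\to1$ and vectors $c_n\to0$ such that
\[
\norm{\F(\ell_n-c_n)-t_n\F g_n}_\infty\to0 .
\]
\end{lem}

\begin{proof}
Since $0$ is an interior point of $C_\mu$, there are $\sigma_n\to1$ such that $\sigma_ng_n$ takes values in $C_\mu$. Triangulate $C_\mu$ with vertex set exactly $\supp\mu$. Barycentric coordinates give a continuous map $w$ from $C_\mu$ to the probability vectors on $\supp\mu$. The vector $w(z)$ has barycenter $z$, and it is the point mass at $z$ when $z\in\supp\mu$.

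Let $\bar w_n$ be the average of $w(\sigma_ng_n(x))$ over $Q_n^*$. Since the distribution of $\sigma_ng_n$ tends to $\mu$, we have $\bar w_n\to\mu$, and the average of $1-\max_vw_v(\sigma_ng_n(x))$ tends to $0$. As $\bar w_n$ is carried by $\supp\mu$, we can choose $\tau_n\in[0,1]$ with $\tau_n\to1$ and $\tau_n\bar w_n\le\mu_n$. Then
\[
w^n(x)=\tau_nw(\sigma_ng_n(x))+(\mu_n-\tau_n\bar w_n),\qquad x\in Q_n^*,
\]
are probability vectors on $V$ with average exactly $\mu_n$. The barycenter of $w^n(x)$ is $t_ng_n(x)+c_n$, where $t_n=\tau_n\sigma_n$ and $c_n\to0$ does not depend on $x$. Lemma \ref{lem-round} applies to $w^n$ with $\delta=\delta_n\to0$ and gives $\ell_n$. The omitted point $x=0$ contributes only $O(N^{-1/2})$ to the transform.
\end{proof}

\begin{prop}\label{prop-alphabet}
Let $\nu$ be a finitely supported probability measure on $\Real^m$ with non-singular covariance matrix $\Sigma$, and let $(\nu_n)$ be an integral approximation of $\nu$ on $\supp\nu$. For each $n$ let $\theta_1,\cdots,\theta_{N-1}\in\Real^m$ be given, bounded uniformly in $n$, with
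\[
\frac1N\sum_j\theta_j\to0,\qquad\frac1N\sum_j\theta_j\theta_j^{\mathsf T}\to\Sigma .
\]
Then there are maps $F_n:Q_n^*\to\supp\nu$ with distribution $\nu_n$, and enumerations $\xi_1,\cdots,\xi_{N-1}$ of $Q_n^*$, such that $\max_j\abs{\F F_n(\xi_j)-\theta_j}\to0$.
\end{prop}

\begin{proof}
Adding a fixed vector to $F_n$ on $Q_n^*$ changes $\F F_n$ on $Q_n^*$ by $O(N^{-1/2})$. So we may assume that $\nu$ has mean zero. Suppose that the least possible value of the maximum exceeds $2\eps>0$ along a subsequence. We may assume that along it the empirical distributions of the $\theta_j$ converge weakly. The limit has compact support, mean zero and covariance $\Sigma$.

Partition $\Real^m$ into small congruent cubes whose boundaries are null for this limit, and replace each $\theta_j$ by the center of its cube. Then apply a fixed affine map, close to the identity, which restores the mean $0$ and the covariance $\Sigma$ of the limit. If the cubes are small enough, no $\theta_j$ is moved by more than $\eps$. The new vectors lie in a fixed finite set $V$. Their empirical distributions $\mu_n$ form an integral approximation of an elementary measure $\mu$ with covariance $\Sigma$.

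Take $f_n$ from Proposition \ref{prop-relaxed}. Lemma \ref{lem-exact}, applied to $\F f_n$, gives maps $\Theta_n:Q_n^*\to V$ with distribution $\mu_n$ and
\[
\norm{\F(\Theta_n-c_n)-t_nf_n}_\infty\to0 .
\]
Hence $g_n=\F(\Theta_n-c_n)$ satisfies $D(g_n,\nu)\to0$. A second application of the lemma, to $g_n$ and $(\nu_n)$, gives $F_n$ with distribution $\nu_n$ and
\[
\norm{\F(F_n-c_n')-t_n'(\Theta_n-c_n)}_\infty\to0 .
\]
The transform of the constant $c_n'$ vanishes on $Q_n^*$, so $\F F_n-\Theta_n\to0$ uniformly on $Q_n^*$. The values of $\Theta_n$, counted with multiplicity, are the modified $\theta_j$. Thus the maximum can be made at most $\eps+o(1)$, which is a contradiction.
\end{proof}

From now on $p_1,\cdots,p_k>0$ are fixed with $p_0=1-\sum_ip_i>0$. Let $\nu_p$ be the measure on $\Real^k$ with mass $p_i$ at the $i$-th unit vector and mass $p_0$ at the origin. Its covariance matrix
\[
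\Sigma_p=(p_i\delta_{ij}-p_ip_j)_{i,j=1}^k
\]
is non-singular, because the support of $\nu_p$ spans $\Real^k$ affinely. We arrive at the main theorem.

\begin{thm}\label{thm-main}
For each $n$ let $d_1,\cdots,d_k$ be integers with $d_i/N\to p_i$, where $N=2^n$, and let $\theta_1,\cdots,\theta_{N-1}\in\Real^k$ be bounded uniformly in $n$. The following are equivalent.
\begin{enumerate}
\item $\displaystyle\frac1N\sum_j\theta_j\to0$ and $\displaystyle\frac1N\sum_j\theta_j\theta_j^{\mathsf T}\to\Sigma_p$.
\item For all large $n$ there are edge-disjoint Cayley graphs on $Q_n$, of degrees $d_1,\cdots,d_k$, whose non-trivial joint eigenvalues can be enumerated as $\lambda_1,\cdots,\lambda_{N-1}$ so that
\[
\max_{1\le j<N}\abs{\frac{\lambda_j}{\sqrt N}-\theta_j}\longrightarrow0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $d=(d_1,\cdots,d_k)^{\mathsf T}$. For graphs as in (2), the identities \eqref{eq-trace} read
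\[
\sum_j\lambda_j=-d,\qquad\sum_j\lambda_j\lambda_j^{\mathsf T}=N\operatorname{diag}(d)-dd^{\mathsf T},
\]
and (1) follows. Conversely, assume (1). Apply Proposition \ref{prop-alphabet} to $\nu_p$, with the approximation that gives mass $d_i/(N-1)$ to the $i$-th unit vector. The resulting map is $F_n=(1_{S_1},\cdots,1_{S_k})$ for disjoint sets $S_i\subset Q_n^*$ with $\abs{S_i}=d_i$. Now (2) follows from \eqref{eq-eigen}.
\end{proof}

\begin{cor}\label{cor-Hermite}
Let $\mu$ be a probability measure on $\Real$ with mean $0$, variance $1$ and infinite compact support. Let $P_j$ be its monic orthogonal polynomials, and fix $k\ge1$. For all large $n$ there are edge-disjoint Cayley graphs on $Q_n$, of degrees $d_1,\cdots,d_k$ with $d_j/N\to0$, having the following property. If $B_j$ is the restriction of $A_j/\sqrt{d_1}$ to the orthogonal complement of the constants, then $B_1$ converges strongly to a variable with distribution $\mu$, and
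\[
\norm{B_j-P_j(B_1)}\to0,\qquad1\le j\le k .
\]
In particular, for each $-1<q<1$ the graphs can be chosen so that $(B_1,\cdots,B_k)$ converges strongly to $(H^q_1(G_q),\cdots,H^q_k(G_q))$.
\end{cor}

\begin{proof}
Put $P=(P_1,\cdots,P_k)^{\mathsf T}$, $\kappa_j=\int P_j^2\,d\mu>0$ and $K=\operatorname{diag}(\kappa)$. Note that $P_1(x)=x$ and $\kappa_1=1$. Under $\mu$ the vector $P$ has mean zero and covariance $K$. For small $t>0$ set
\[
p=t\kappa,\qquad M_t=(K-t\kappa\kappa^{\mathsf T})^{1/2}K^{-1/2}.
\]
Then $\sqrt t\,M_tP$ has covariance $\Sigma_p$, and $M_t\to I$ as $t\to0$.

Let $x_l\in\supp\mu$ be the $l/N$-quantile of $\mu$, $1\le l<N$. The empirical distributions of these points tend to $\mu$, and the points become dense in $\supp\mu$. Apply Theorem \ref{thm-main} with $d_j=\lfloor p_jN\rfloor$ and $\theta_l=\sqrt t\,M_tP(x_l)$. It gives
\[
\limsup_{n\to\infty}\ \max_l\abs{\frac{\lambda_l}{\sqrt{d_1}}-P(x_l)}\le\norm{M_t-I}\max_{\supp\mu}\abs{P}.
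\]
If $t=t_n$ tends to $0$ sufficiently slowly, then $\max_l\abs{\lambda_l/\sqrt{d_1}-P(x_l)}\to0$. Since the $B_j$ have a common orthonormal eigenbasis, this implies all the assertions.
\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item
The constant vector has to be removed when $q<0$. A $d$-regular simple graph has at least $2d^2-d$ closed walks of length $4$ at each vertex. So the fourth moment of $A/\sqrt d$ is at least $2-1/d$, while that of $G_q$ is $2+q$. The graphs in Corollary \ref{cor-Hermite} play the algebraic role of the weighted distance graphs of \cite{LO12}, but they are not claimed to be the distance graphs of the first one.
\item
Take $k=1$, $0<p<1$ and $a,b>0$ with $ab=p(1-p)$. Theorem \ref{thm-main} gives Cayley graphs of density tending to $p$ all of whose non-trivial eigenvalues are $(a+o(1))\sqrt N$ or $-(b+o(1))\sqrt N$. If there are exactly two non-trivial eigenvalues, their difference must be a power of $2$ \cite{De72}. This arithmetic restriction therefore disappears in the limit. The choice $p=a=b=1/2$ contains the theorem of \cite{Sc19}.
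\end{enumerate}
}
\end{rem}

\section{Non-commuting graphs}\label{sec-noncomm}

Proposition \ref{prop-alphabet} allows vectors of any dimension, so it can be applied to all the entries of a block matrix at once. We write $J$ for the matrix all of whose entries are $1$.

\begin{thm}\label{thm-noncomm}
Let $X_1,\cdots,X_k$ be real symmetric $m\times m$ matrices with $\tr X_i=0$ and $(\tr X_iX_j)_{i,j}=\Sigma_p$, and let $\eps>0$. There is a multiple $b$ of $m$ with the following property. For all large $n$ there are edge-disjoint simple graphs on $v=b2^n$ vertices, with adjacency matrices $A_1,\cdots,A_k$, and an orthogonal matrix $U$ such that
\[
\norm{\frac{A_i-p_iJ}{\sqrt v}-U(X_i\otimes I_{v/m})U^{\mathsf T}}\le\eps,\qquad1\le i\le k .
\]
\end{thm}

\begin{proof}
We first remove the diagonals. The $m^2$ products of powers of the clock and shift matrices are unitaries $u$ which form an orthonormal basis of $M_m(\mathbb C)$. The matrices $u$ and $\sqrt{-1}\,u$ then form an orthonormal basis of the underlying real space. Left multiplication by $X_i$ on this space is a copy of $X_i\otimes I_{2m}$, and its diagonal entries in this basis are $\tr(u^*X_iu)=0$. Thus, for every multiple $b$ of $2m^2$, the tuple $(X_i\otimes I_{b/m})$ is orthogonally conjugate to a tuple $(Y_i)$ with zero diagonals.

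Let $g$ be a uniformly random $b\times b$ signed permutation matrix, and let $\mu$ be the distribution of
\[
\theta(g)=\Big(\sqrt{b-1}\,(gY_ig^{\mathsf T})_{st}\Big)_{1\le i\le k,\ 1\le s<t\le b}.
\]
Averaging over the signs shows that the mean is zero and that different pairs $s<t$ are uncorrelated. For a fixed pair, averaging over the permutation gives the covariance $(\tr Y_iY_j)_{i,j}=\Sigma_p$. So $\mu$ has the same covariance as the product $\nu$ of $\binom b2$ copies of $\nu_p$. Let $\bar\nu$ be the mean of $\nu$.

Since $\supp\nu$ spans the whole space affinely, it carries a signed measure $\sigma$ with total mass $0$ and first moment $\theta(I)$. For large $n$, round the masses of $N\nu+\sqrt N\sigma$, with bounded errors, to non-negative integers with sum $N-1$. Dividing by $N-1$ gives an integral approximation $(\nu_n)$ of $\nu$. Choose $\theta_1,\cdots,\theta_{N-1}\in\supp\mu$ whose empirical distributions tend to $\mu$, and let $F=(F_i^{st})$ be given by Proposition \ref{prop-alphabet}. Then there are signed permutation matrices $g_\xi$ such that
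\begin{equation}\label{eq-blocks}
\max_{\xi\in Q_n}\abs{\F(F-\bar\nu)(\xi)-\theta(g_\xi)}\to0 .
\end{equation}
For $\xi\ne0$ this is the conclusion of the proposition. For $\xi=0$ it holds with $g_0=I$, by the choice of $\nu_n$.

We take $\{1,\cdots,b\}\times Q_n$ as the vertex set. For $s<t$, the $i$-th graph joins $(s,x)$ to $(t,y)$ when $F_i^{st}(x+y)=1$. Inside each set $\{s\}\times Q_n$ we place edge-disjoint Cayley graphs whose adjacency matrices $A_i'$ satisfy $\norm{A_i'-p_iJ}\le2\sqrt N$. These exist for large $n$ by Theorem \ref{thm-main}, with $d_i=\lfloor p_iN\rfloor$ and with lists approximating the centered translate of $\nu_p$. The resulting $k$ graphs are simple and edge-disjoint.

The Walsh transform in the second coordinate turns $v^{-1/2}(A_i-p_iJ)$ into a direct sum of $b\times b$ matrices indexed by $\xi\in Q_n$. By \eqref{eq-blocks}, the off-diagonal part of the summand at $\xi$ is $\sqrt{1-1/b}\,g_\xi Y_ig_\xi^{\mathsf T}+o(1)$, uniformly in $\xi$. Its diagonal part has norm at most $2/\sqrt b$. Hence the summand is within
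\[
\frac{\norm{X_i}}{b}+\frac2{\sqrt b}+o(1)
\]
of $g_\xi Y_ig_\xi^{\mathsf T}$. The matrices $g_\xi$ do not depend on $i$, so the theorem follows on choosing $b$ large.
\end{proof}

\begin{cor}\label{cor-strong}
Let $x_1,\cdots,x_k$ be self-adjoint elements of a unital $C^*$-algebra with a faithful tracial state $\tau$. The following are equivalent.
\begin{enumerate}
\item There is a sequence of $k$-tuples of edge-disjoint simple graphs, on $v\to\infty$ vertices, such that $\big(v^{-1/2}(A_i-p_iJ)\big)_{i=1}^k$ converges strongly to $x$.
\item The tuple $x$ is a strong limit of Hermitian matrices, all its mixed moments are real, $\tau(x_i)=0$ and $(\tau(x_ix_j))_{i,j}=\Sigma_p$.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (1). Testing the bounded matrices on the constant vector shows that the edge densities tend to $p_i$. The first two moments are then obtained by counting edges, and the other assertions of (2) are clear.

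Assume (2), and let $X^n$ converge strongly to $x$. For a polynomial $P$, let $\bar P$ be the polynomial with conjugate coefficients. Since the moments are real and $\tau$ is a faithful trace, $\bar P(x)$ and $P(x)$ have the same norm. Hence the entrywise conjugates $\overline{X^n}$ also converge strongly to $x$, and so does $X^n\oplus\overline{X^n}$. The latter tuple is unitarily equivalent to a real symmetric one. A real affine change of the $k$ matrices, tending to the identity, makes their traces exactly $0$ and their covariance exactly $\Sigma_p$. Now apply Theorem \ref{thm-noncomm} to the $n$-th tuple, with $\eps=1/n$ and with at least $n$ vertices.
\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item
A $q$-gaussian family has real mixed moments. So whenever such a family, with covariance $\Sigma_p$, has a strongly convergent matrix model, it also has one made of edge-disjoint simple graphs. See \cite{CC26, Da26} for constructions of matrix models and their ranges of $q$.
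\item
The proofs give no useful rate of convergence, and the densities in Corollary \ref{cor-Hermite} may tend to zero very slowly. We do not know to what extent Theorem \ref{thm-main} remains true for degrees $N^\gamma$ with $\gamma<1$.
\end{enumerate}
}
\end{rem}

\end{document}
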